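\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\dl}{\underline{d}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\mcK}{\mathcal{K}}

\title{Contraction at a Given Rate and the Echo State Property Are Undecidable for Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear programs and linear matrix inequalities give sufficient conditions for a Hopfield or firing-rate neural network to be contracting at a given rate. This paper asks for the exact condition, with the norm left free, and shows that no algorithm can test it.

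Fix a non-affine activation whose slopes lie in $[-1,1]$ and have supremum $1$, and a rational rate $0\le c<1$. It is undecidable whether a network with $558$ neurons, unit dissipation and rational weights is contracting with rate $c$ in some norm. For $\tanh$ networks with an input at every neuron, in continuous or discrete time, the echo state property and entrainment to periodic inputs are undecidable as well. These results hold for matrices that miss the classical $\ell_1/\ell_\infty$ conditions by an arbitrarily small amount. If the infimal slope is rational, the optimal contraction rate can be approximated in polynomial space, and deciding its sign, given a margin written in binary, is PSPACE-complete. Decidability of the sign without a margin is left open. The main tool is a linear handshake that forces independently switching neurons to carry out synchronous matrix products.
\end{abstract}

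\section{Introduction}

\textbf{Motivation from neuroscience and machine learning.}
A recurrent neural network responds reproducibly to a stimulus only if it forgets its initial state. In \textbf{dynamical neuroscience} this requirement appears as entrainment: a circuit driven by a periodic signal should settle on one stable rhythm. In \textbf{machine learning} it appears as the echo state property of reservoir computing~\cite{Jaeger}: the state should be a function of the input history. Contraction with a positive rate guarantees both~\cite{LS,RDS}. Reservoirs are often operated near the edge of stability, so it matters how sharp the conditions for contraction are~\cite{DB}.

\textbf{The search for an exact contraction test.}
Davydov, Proskurnikov and Bullo~\cite{DPB} determine the best contraction rate of Hopfield and firing-rate networks over diagonally weighted $\ell_1$ and $\ell_\infty$ norms. Their tests are based on linear programs, and in the main cases they ask only that a Metzler majorant be Hurwitz. Euclidean norms certify other networks. Each family of norms thus captures part of the set of contracting networks, and one would like to describe the whole set. There is reason for hope, because the Jacobians of a network form a very special polytope: each neuron contributes one independent direction of rank one. In the norms of~\cite{DPB}, only two matrices need to be checked in place of its $2^n$ vertices. We show that this structure does not lead to an exact test once the norm is free.

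\textbf{Literature review.}
Log norms were applied to Hopfield networks in~\cite{FK}. Euclidean contraction conditions are given in~\cite{KES}, in~\cite{CGDRB} for symmetric weights, and in~\cite{GPKB} in the form of linear matrix inequalities (LMIs). Sufficient conditions for the echo state property appear in~\cite{Jaeger,BY,YJK}. Mayer~\cite{Mayer} observed that the strict saturation of $\tanh$ can preserve this property at the critical gain, and we use the same effect. The relation between stability under arbitrary switching and common Lyapunov norms is classical~\cite{MP}.

Several negative results are known for related models. Kozyakin~\cite{Kozyakin} showed that absolute stability of desynchronized linear iterations has no semialgebraic criterion. Approximating the joint spectral radius is NP-hard~\cite{TB}, as is testing stability of continuous-time switched linear systems~\cite{GO}. Stability of autonomous discrete-time networks with piecewise linear saturation is undecidable~\cite{BBKT}; that proof simulates a Turing machine along individual trajectories and does not concern contraction.

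The closest earlier work is the theorem of Blondel and Tsitsiklis~\cite{BT} that boundedness of all products of two matrices is undecidable, extended to fixed dimension in~\cite{BC}. From it we take the reduction from probabilistic automata and the use of a rank-one matrix to restart the automaton. That argument needs each matrix to be applied as a whole. In a neural network the slopes vary independently, so a matrix can be applied in part, or mixed with another one. Such freedom can make the problem easy: for iterations with arbitrary update order and arbitrary bounded delays, convergence is decided by the spectral radius of the entrywise absolute value~\cite{CM}.

\textbf{Contributions.}
First, we construct a system of linear rules, each of which overwrites a single register, that simulates a probabilistic automaton even though the rules may be applied in any order. Departures from the intended order lose amplitude and cannot produce spurious growth. The mechanism is a linear analogue of the handshake in asynchronous circuits~\cite{MB}.

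Second, we embed this system in a network with $558$ neurons. For every normalized non-affine Lipschitz activation and every rational $0\le c<1$, contraction with rate $c$ is then undecidable. For $\tanh$ networks with an input at every neuron, so are the echo state property and entrainment. Consequently, no machine-checkable class of certificates is complete for any of these properties.

Finally, for rational slope bounds, we determine the complexity of the approximate problem. Computing the optimal rate to an accuracy specified in binary is possible in polynomial space and is PSPACE-hard.

\textbf{Notation.}
We write $[d]$ for the diagonal matrix of a vector $d$, $e_i$ for a coordinate vector, $\ones$ for the all-ones vector, and $\bar v$ for the mean of the entries of $v$. Inequalities between vectors hold entry by entry. The spectral radius is $\rho(\cdot)$, and $s_+=\max\{s,0\}$. Rational numbers are given to algorithms in binary.

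\section{Preview of main results and limits of contraction tests}\label{sec:preview}

We study the Hopfield and firing-rate networks
\begin{align}
\dot x&=-x+A\Phi(x)+u, \label{eq:H}\\
\dot x&=-x+\Phi(Ax+u), \label{eq:FR}
\end{align}
with state $x\in\real^n$, input $u\in\real^n$, synaptic matrix $A$, and $\Phi(x)=(\phi(x_1),\dots,\phi(x_n))$.

\begin{assumption}[Activation function]\label{as:act}
The difference quotients of $\phi:\real\to\real$ have supremum $1$ and infimum $\dl\in[-1,1)$.
\end{assumption}

Examples are ReLU, leaky ReLU, softplus, saturation, $\tanh$ and $\sin$. Every non-affine Lipschitz function is a scalar multiple of such an activation. For $d\in[\dl,1]^n$, let $J(d)=-I+A[d]$ in the case of~\eqref{eq:H} and $J(d)=-I+[d]A$ in the case of~\eqref{eq:FR}.

\begin{definition}[Contraction in some norm]\label{def:contr}
The network is \emph{contracting with rate} $c\in\real$ if there is a norm whose log norm satisfies $\mu(J(d))\le-c$ for all $d\in[\dl,1]^n$. The supremum of these rates is $c^\star(A)$. The network is \emph{strongly contracting} if $c^\star(A)>0$.
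\end{definition}

This is the condition used in~\cite{DPB}, for all inputs and with no restriction on the norm. Proposition~\ref{prop:converse} below shows that it is equivalent to incremental exponential stability with rate $c$, uniformly over inputs. In the next three theorems the model and the activation are fixed.

\begin{theorem}[Undecidability of contraction]\label{thm:undec}
Let Assumption~\ref{as:act} hold, and fix rationals $c\in[0,1)$ and $\epsilon>0$.
\begin{enumerate}
\item\label{it:rate} No algorithm decides, given $A\in\rat^{558\times558}$ with $\|A\|_1,\|A\|_\infty\le1-c+\epsilon$, whether the network is contracting with rate $c$.
\item\label{it:gain} If $\dl=0$, no algorithm decides, given $A\in\rat^{372\times372}$, whether the network with synaptic matrix $kA$ is strongly contracting for every gain $k>0$.
\end{enumerate}
\end{theorem}

If $\|A\|_1\le1-c$, then the $\ell_1$ norm certifies the rate $c$. Undecidability therefore begins immediately beyond the simplest non-Euclidean test.

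The second theorem concerns the behavior that contraction is meant to guarantee. It also covers the discrete-time network
\begin{equation}\label{eq:DT}
x(t+1)=\Phi(Ax(t)+u(t)).
\end{equation}
Fix $U\in(0,\infty]$. An input is \emph{admissible} if it is bounded, satisfies $\|u(t)\|_\infty\le U$ for all $t$, and, in continuous time, is continuous. Consider three properties.

\emph{Uniform forgetting:} for all $R,\eta>0$ there is $T$ such that any two solutions with a common admissible input and initial distance at most $R$ stay within distance $\eta$ after time $T$.

\emph{Echo state property:} each admissible input on the whole time axis has exactly one bounded solution on the whole time axis.

\emph{Entrainment:} each admissible $T$-periodic input has a globally asymptotically stable $T$-periodic solution.

\begin{theorem}[Undecidability of echo states and entrainment]\label{thm:esp}
Let $\phi=\tanh$, and fix $U\in(0,\infty]$ and a rational $\epsilon>0$. For each of the networks~\eqref{eq:H}, \eqref{eq:FR} and~\eqref{eq:DT}, each of the three properties is undecidable, even for $A\in\rat^{558\times558}$ with $A^2=A$ and $\|A\|_1,\|A\|_\infty\le1+\epsilon$.
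\end{theorem}

\begin{theorem}[Complexity of the optimal rate]\label{thm:pspace}
Consider~\eqref{eq:H} or~\eqref{eq:FR} under Assumption~\ref{as:act} with $\dl$ rational, and let the dimension be part of the input.
\begin{enumerate}
\item\label{it:upper} Given a rational matrix $A$ and a rational $\epsilon>0$, one can compute $c^\star(A)$ to within $\epsilon$ in polynomial space.
\item\label{it:complete} Given such $A$ and $\epsilon$ with the promise $|c^\star(A)|\ge\epsilon$, deciding whether the network is strongly contracting is PSPACE-complete.
\item\label{it:gap} If $\dl=0$, it is PSPACE-hard even to distinguish $c^\star(A)=1$ from $c^\star(A)\le-1$.
\end{enumerate}
\end{theorem}

\textbf{Consequences for certificates.}
A \emph{certificate system} for a property is an algorithm that receives a rational matrix and a finite string, and accepts only if the network has the property. Linear programs, LMIs, sum-of-squares hierarchies and formally verified Lyapunov functions are all of this kind.

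\begin{corollary}[Incompleteness of certificates]\label{cor:cert}
For each property in Theorems~\ref{thm:undec} and~\ref{thm:esp} and each certificate system, infinitely many networks have the property but no certificate. In the setting of Theorem~\ref{thm:pspace}, unless $\mathrm{NP}=\mathrm{PSPACE}$, no polynomial-time system has certificates of polynomial length for all strongly contracting networks.
\end{corollary}

\textbf{Scope.}
Theorem~\ref{thm:undec} concerns exact thresholds, as it must in view of Theorem~\ref{thm:pspace}\ref{it:upper}. We do not show that the strict inequality $c^\star(A)>0$ is undecidable, only that it is PSPACE-hard. The instances in Theorem~\ref{thm:pspace}\ref{it:complete} have exponentially small margins, and those in~\ref{it:gap} have exponentially large weights. Theorem~\ref{thm:esp} uses time-varying inputs that may act on every neuron.

Sections~\ref{sec:review} and~\ref{sec:machine} develop the matrix results, and Section~\ref{sec:networks} applies them to networks. The technical proofs are in the Appendix.

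\section{Review of log norms and automata}\label{sec:review}

\subsection{Log norms}
The log norm of a matrix $B$ is
\[
\mu(B)=\lim_{h\to0^+}\frac{\|I+hB\|-1}{h}=\inf_{h>0}\frac{\|I+hB\|-1}{h}.
\]
We use the following standard facts~\cite{DH}. The map $\mu$ is subadditive and positively homogeneous, $\mu(B+sI)=\mu(B)+s$, and $\mu(B)$ bounds the real parts of the eigenvalues of $B$. The log norm of $B^\top$ in the dual norm equals $\mu(B)$. If $\mu(B(t))\le\lambda$ for all $t$, then solutions of $\dot x=B(t)x$ satisfy $\|x(t)\|\le e^{\lambda t}\|x(0)\|$. If $\mu(B)\le\lambda$, $h>0$ and $h\lambda<1$, then
\begin{equation}\label{eq:resolvent}
\|(I-hB)^{-1}\|\le(1-h\lambda)^{-1}.
\end{equation}

\subsection{Probabilistic automata}
An \emph{automaton} with $m$ states consists of rational row-stochastic matrices $M_1,M_2\in\real^{m\times m}$, a rational probability vector $\pi$, and a rational vector $b\in[-1,1]^m$. For a possibly empty word $w=w_1\cdots w_\ell$ over $\{1,2\}$, set
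\[
M_w=M_{w_1}\cdots M_{w_\ell},\qquad \val(w)=\pi^\top M_wb.
\]
Note that $\|M_wb\|_\infty\le1$. The automaton is \emph{positive} if some word has positive value. If $f\in\{0,1\}^m$ marks the accepting states and $b=f-\theta\ones$, this says that some word is accepted with probability greater than $\theta$.

\begin{lemma}[Hard problems for automata]\label{lem:known}
\begin{enumerate}
\item\label{it:pfa} Positivity is undecidable for automata with $46$ states~\cite{BC}; see also~\cite{Hirvensalo}.
\item\label{it:dfa} Deciding whether a given list of deterministic finite automata over a two-letter alphabet accept a common word is PSPACE-complete~\cite{Kozen}.
\end{enumerate}
\end{lemma}

It does not matter in~\ref{it:pfa} whether the empty word is allowed, since one can test the two automata with initial distributions $\pi^\top M_1$ and $\pi^\top M_2$.

An automaton is \emph{balanced} if $m\ge2$ and $\ones^\top M_wb=0$ for all $w$. Replacing $M_a$, $\pi$, $b$ by $M_a\oplus M_a$, $(\pi,0)$, $(b,-b)$ makes any automaton balanced without changing its values. Positivity is thus undecidable for balanced automata with $m=92$.

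\section{Log norm results for rank-one switching}\label{sec:machine}

\subsection{Exchanging the order of two factors}

\begin{lemma}[Cyclic invariance]\label{lem:cyclic}
Let $V\in\real^{p\times n}$, let $\mathcal S\subset\real^{n\times p}$ be bounded, and let $\lambda>0$. Some norm satisfies $\mu(VS)\le\lambda$ for all $S\in\mathcal S$ if and only if some norm satisfies $\mu(SV)\le\lambda$ for all $S\in\mathcal S$.
\end{lemma}

Suppose $A=FV$ and $c<1$. Apply the lemma once with the fixed factor $V$ and $S=[d]F$, and once with the fixed factor $F$ and $S=V[d]$. It follows that either network is contracting with rate $c$ if and only if some norm satisfies
\begin{equation}\label{eq:reduced}
\mu(V[d]F)\le1-c\quad\text{for all }d\in[\dl,1]^n.
\end{equation}

\subsection{A self-synchronizing register machine}
Fix a balanced automaton and a rational $\gamma\in(0,1/2]$. Put
\[
\omega=\frac{\gamma}{2m},\qquad \sigma=\frac{\omega^2}{32},\qquad M_0=(\ones+\sigma b)\pi^\top .
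\]
The new letter $0$ reads off the value of a word and restarts the automaton. The three letters receive the codes $s_0=(1,1)$, $s_1=(1,-1)$ and $s_2=(-1,1)$.

The machine has $p=2m+2$ registers $\xi=(y,z,g)$, arranged in two banks $y,z\in\real^m$ and a pair of flags $g\in\real^2$. Its $q=4m+4$ \emph{rules} are
\begin{align}
y_i&\leftarrow-(1-\gamma)z_i-\gamma\bar z, \tag{Y}\label{eq:Y}\\
g_k&\leftarrow\pm(\bar y-\bar z)/2, \tag{G}\label{eq:G}\\
z_i&\leftarrow(1-\gamma)(M_ay)_i+\tfrac\gamma2\bar y+\tfrac\gamma4s_a^\top g, \tag{Z}\label{eq:Z}
\end{align}
for $i\in\{1,\dots,m\}$, $k\in\{1,2\}$, both signs, and $a\in\{0,1,2\}$.

Let $P_j\in\rat^{p\times p}$ be the matrix of the $j$th rule, $i(j)$ the register it overwrites, and $Q_j=P_j-I$. No rule reads its own target, so $P_j^2=P_j$. Moreover $Q_j=e_{i(j)}H_j$ for a row vector $H_j$ with entries in $[-2,2]$.

A \emph{small write} replaces one register by an arbitrary number in $[-1/2,1/2]$. A \emph{run} starts from a state with $\|\xi\|_\infty\le1/2$ and performs rules and small writes one at a time, in any order.

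\begin{theorem}[Dichotomy for the register machine]\label{thm:machine}
\begin{enumerate}
\item\label{it:bounded} If the automaton is not positive, every state of every run satisfies $\|\xi\|_\infty\le1+\sigma$. The closed convex hull $\mcK$ of these states is the unit ball of a norm $\|\cdot\|_\mcK\le2\|\cdot\|_\infty$, and every rule and every small write maps $\mcK$ into itself.
\item\label{it:growth} If a word $w$ of length $\ell$ has positive value, set
\[
\nu=(1-\gamma)^{2\ell+2}\val(w),\qquad
\lambda_w=\Big(\frac{\sigma\nu}{20p(\ell+1)}\Big)^2 .
\]
Then a product $\Pi$ of $p(\ell+1)$ rule matrices satisfies $\rho(\Pi)\ge1+\sigma\nu/2$, and $\max_j\mu(Q_j)>\lambda_w$ in every norm.
\end{enumerate}
\end{theorem}

The idea behind~\ref{it:bounded} is as follows. Each rule is nearly an average, so it writes a value near $\pm1$ only if all of its signed inputs agree. The bank $z$ copies the sign of $y$, while $y$ copies the opposite of the sign of $z$. Once one entry of $z$ has been refreshed, it therefore prevents any change to $y$ or $g$ that would leave them usable for the remaining entries. All entries of $z$ near $1$ must then have been computed from the same vector and with the same letter.

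\section{Undecidable neural network dynamics}\label{sec:networks}

\subsection{Norms and incremental stability}
The difference $\delta$ of two solutions with a common input satisfies
\begin{equation}\label{eq:secant}
\dot\delta=J(d(t))\delta,
\end{equation}
where $d(t)\in[\dl,1]^n$ collects the difference quotients of $\phi$ between the two solutions. The following is a version of the classical converse theorem for switched systems~\cite{MP}.

\begin{proposition}[Constant norms suffice]\label{prop:converse}
Under Assumption~\ref{as:act}, the network~\eqref{eq:H} or~\eqref{eq:FR} is contracting with rate $c$ if and only if there is $K$ such that $\|\delta(t)\|_\infty\le Ke^{-ct}\|\delta(0)\|_\infty$ for all $t\ge0$ and all pairs of solutions with a common bounded continuous input.
\end{proposition}

Hence Theorems~\ref{thm:undec} and~\ref{thm:pspace} are unchanged if one allows Riemannian or Finsler contraction metrics that are uniformly equivalent to a norm and valid for all inputs.

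\subsection{Embedding the machine in a network}
Let $E\in\real^{p\times q}$ have columns $e_{i(j)}$ and let $H\in\real^{q\times p}$ have rows $H_j$, so that $E[d]H=\sum_jd_jQ_j$. For rationals $c\in[0,1)$ and $\tau>0$ with $8q\tau^2\le1-c$, define $G=(1-c)I_p+\tau^2EH$ and
\begin{equation}\label{eq:A}
F=\begin{bmatrix}G\\-\tau H\end{bmatrix},\quad
V=\begin{bmatrix}I_p&\tau E\end{bmatrix},\quad A=FV.
\end{equation}
This network has one neuron per register and one per rule, so $n=p+q=6m+6$. Since $VF=(1-c)I_p$, we have $A^2=(1-c)A$. Each register is the target of at most three rules. It follows that every entry of $A$ is within $2\tau$ of the corresponding entry of $(1-c)I_p\oplus0$, and so
\begin{equation}\label{eq:normA}
\|A\|_1,\ \|A\|_\infty\le1-c+2n\tau .
\end{equation}
Expanding $V[d]F=VF-V[\ones-d]F$ gives
\begin{multline}\label{eq:key}
V[d]F=(1-c)I-\sum_{i=1}^p(1-d_i)e_ie_i^\top G\\
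+\tau^2\sum_{j=1}^q(1-d_{p+j})Q_j .
\end{multline}
Thus lowering the slope of neuron $p+j$ executes rule $j$. We show next that lowering the slope of neuron $i\le p$ amounts to a small write.

\begin{proposition}[Contraction rate of the embedded machine]\label{prop:embed}
Let Assumption~\ref{as:act} hold, and let $A$ be given by~\eqref{eq:A}.
\begin{enumerate}
\item If the automaton is not positive, the network is contracting with rate $c$. If also $\dl=0$, then $c^\star(kHE)=1$ for every $k>0$.
\item If $\val(w)>0$, then $c^\star(A)\le c-(1-\dl)\tau^2\lambda_w$. If also $\dl=0$, then $c^\star(kHE)\le1-k\lambda_w$ for every $k>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Regarding (i), we work in the norm $\|\cdot\|_\mcK$. Since $\|P_j\|_\mcK\le1$, we have $\mu(Q_j)\le0$. For $\xi\in\mcK$, both $\xi$ and $P_j\xi$ have entries bounded by $1+\sigma$. With at most three rules per register, this gives
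\begin{equation}\label{eq:seven}
\Big\|\tau^2\sum\nolimits_j\theta_jQ_j\xi\Big\|_\infty\le7\tau^2\le\frac{1-c}{8}
\quad\text{if all }|\theta_j|\le1 .
\end{equation}
Let $L_i=I-e_ie_i^\top G/(1-c)$. This matrix replaces register $i$ by $-\tau^2(EH\xi)_i/(1-c)$, which is a small write on $\mcK$ by~\eqref{eq:seven}. Hence $\|L_i\|_\mcK\le1$ and $\mu(-e_ie_i^\top G)\le0$. Now~\eqref{eq:key} and subadditivity yield~\eqref{eq:reduced}.

If $\dl=0$, then $\mu(kE[d]H)\le0$ on $[0,1]^q$. By the criterion~\eqref{eq:reduced}, the network with matrix $kHE$ is contracting with every rate below $1$. No rate exceeds $1$, because $J(0)=-I$.

Regarding (ii), set $d_{p+j}=\dl$ and all other slopes to $1$. Then $V[d]F=(1-c)I+(1-\dl)\tau^2Q_j$. By Theorem~\ref{thm:machine}\ref{it:growth}, no norm satisfies~\eqref{eq:reduced} at the rate $c-(1-\dl)\tau^2\lambda_w$. For $kHE$, take $d=e_j$, so that $kE[d]H=kQ_j$, and argue in the same way.
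\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Take a balanced automaton with $m=92$, so that $q=372$ and $n=558$. Set $\gamma=1/2$ and choose $\tau$ with $8q\tau^2\le1-c$ and $2n\tau\le\epsilon$. By~\eqref{eq:normA}, the matrix $A$ obeys the stated bounds. By Proposition~\ref{prop:embed}, the network is contracting with rate $c$ exactly when the automaton is not positive. If $\dl=0$, the same condition is equivalent to $c^\star(kHE)>0$ for all $k>0$. Both matrices are computable from the automaton, so Lemma~\ref{lem:known}\ref{it:pfa} applies.
\end{proof}

\subsection{Echo states and entrainment}

\begin{proof}[Proof of Theorem~\ref{thm:esp}]
Use the matrix $A$ of the preceding proof with $c=0$. We show that all three properties hold if the automaton is not positive, and that all three fail if it is positive.

\emph{Step 1: Uniform forgetting implies the other properties.}
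Since $\tanh$ and the input are bounded, all sufficiently large cubes are forward invariant. A subsequential limit of solutions started in such a cube at times tending to $-\infty$ is a bounded solution on the whole axis. Uniform forgetting makes it unique. For a periodic input, uniqueness makes it periodic. It is globally attractive by uniform forgetting, and stable by uniform forgetting together with continuous dependence on finite intervals.

\emph{Step 2: Nonpositive automata, continuous time.}
Let $\chi(0)=0$ and $\chi(s)=1-(2/s)\tanh(s/2)$ for $s>0$. The function $\chi$ is strictly increasing. A difference quotient of $\tanh$ between points at distance $s$ is at most $1-\chi(s)$.

Let $\|\delta(0)\|_\infty\le R$. For~\eqref{eq:FR}, put $\xi=V\delta$. For~\eqref{eq:H}, define $\xi$ by $\dot\xi=-\xi+V[d]\delta$ and $\xi(0)=0$, so that $\delta=F\xi+e^{-t}\delta(0)$. In both cases
\[
\dot\xi=(-I+V[d]F)\xi+f(t),
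\]
where $\|\xi(0)\|_\mcK\le CR$ and $\|f(t)\|_\mcK\le CRe^{-t}$ for a constant $C$ that depends only on the network. In both cases the difference between the two arguments of $\Phi$ is within $Re^{-t}$ of $F\xi$ in each entry.

Let $r(t)=\|\xi(t)\|_\mcK$, and consider a time at which $r$ and $\xi$ are differentiable. Choose $\zeta$ of dual norm $1$ with $\zeta^\top\xi(t)=r(t)$. The nonnegative function $r-\zeta^\top\xi$ vanishes at $t$, so $\dot r=\zeta^\top\dot\xi$ there. Since $P_j$ and $L_i$ have norm at most $1$,
\[
-2r\le\zeta^\top Q_j\xi\le0,\qquad \zeta_i(G\xi)_i\ge0 .
\]
Moreover $\zeta^\top G\xi\ge(1-2q\tau^2)r\ge r/2$. Hence some $i\le p$ has $\zeta_i(G\xi)_i\ge r/(2p)$. As $|\zeta_i|\le\|e_i\|_\mcK\le2$, this index also has $|(G\xi)_i|\ge r/(4p)$. Keeping only its term in~\eqref{eq:key}, we obtain for almost all $t$
\[
\dot r\le-\frac{r}{2p}\,\chi\Big(\Big(\frac{r}{4p}-Re^{-t}\Big)_+\Big)+CRe^{-t}.
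\]
In particular $r\le2CR$. Given $\eta>0$, after a time depending only on $R$ and $\eta$ we have $\dot r\le-\eta\chi(\eta/(8p))/(4p)$ whenever $r\ge\eta$. Thus $\xi\to0$, uniformly over inputs and over initial differences of size at most $R$. The same holds for $\delta$, because $\delta=F\xi+e^{-t}\delta(0)$ for~\eqref{eq:H} and $\dot\delta=-\delta+[d]F\xi$ for~\eqref{eq:FR}.

\emph{Step 3: Nonpositive automata, discrete time.}
With $\xi=V\delta$, one step of~\eqref{eq:DT} gives $\delta^+=[d]F\xi$ and $\xi^+=V[d]F\xi$. Suppose $r=\|\xi\|_\mcK>0$, and put $\hat\xi=\xi/r$,
\[
\xi'=\hat\xi+\tau^2\sum\nolimits_j(1-d_{p+j})Q_j\hat\xi,\qquad a=\xi'-G\hat\xi .
\]
The vector $\xi'$ is a convex combination of $\hat\xi$ and the $P_j\hat\xi$, so it lies in $\mcK$. By~\eqref{eq:seven} we have $\|a\|_\infty\le1/8$, and by~\eqref{eq:key}
\[
\xi_i^+/r=d_i\xi'_i+(1-d_i)a_i .
\]
Let $\theta=1-\chi(r/8)/2\ge1/2$. If $|\xi_i^+|/r>1/4$, then $\xi_i'$ has the sign of $\xi_i^+$ and $|\xi_i'|>1/4$. In that case $|(G\hat\xi)_i|\ge|\xi_i'|/2\ge1/8$, so $1-d_i\ge\chi(r/8)$ and $|\xi_i^+|/r\le\theta|\xi_i'|$.

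Every entry of $\xi^+/(\theta r)$ therefore lies either in $[-1/2,1/2]$ or between $0$ and $\xi_i'$. By convexity and invariance under small writes, this vector belongs to $\mcK$. Hence $\|\xi^+\|_\mcK\le(1-\chi(r/8)/2)r$, and uniform forgetting follows.

\emph{Step 4: Positive automata.}
Let $\Pi=P_{j_N}\cdots P_{j_1}$ be the product from Theorem~\ref{thm:machine}\ref{it:growth}. Take $\eta>0$ and an integer $T_0\ge1$, and set $T=NT_0$. We prescribe the argument $v(t)$ of $\Phi$ as a $T$-periodic function. On the $k$th interval of length $T_0$, let
\[
v((k-1+s)T_0)=\eta s^2(1-s)^2e_{p+j_k},\qquad 0\le s\le1,
\]
in continuous time, and let $v=\eta e_{p+j_k}$ in discrete time.

For~\eqref{eq:H}, take $x^*=v$ and $u=\dot v+v-A\Phi(v)$. For~\eqref{eq:FR}, let $x^*$ be the periodic solution of $\dot x=-x+\Phi(v)$ and take $u=v-Ax^*$. For~\eqref{eq:DT}, let $x^*(t+1)=\Phi(v(t))$ and again take $u=v-Ax^*$. In each case $x^*$ is a $T$-periodic solution and $u=O(\eta)$ uniformly in $T_0$. Fix $\eta$ so that $u$ is admissible.

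On the $k$th interval, all slopes along $x^*$ equal $1$ except that of neuron $p+j_k$. By~\eqref{eq:key}, the system $\dot\xi=(-I+V[d]F)\xi$, or $\xi^+=V[d]F\xi$ in discrete time, has the transition matrix
\[
P_{j_k}+e^{-\kappa T_0}(I-P_{j_k})
\]
over this interval, where $\kappa>0$ does not depend on $T_0$. Its monodromy matrix tends to $\Pi$ as $T_0\to\infty$. For large $T_0$ it therefore has an eigenvalue outside the closed unit disk. The linearization of the network inherits this eigenvalue, because
\[
(A[d])F=F(V[d]F),\qquad V([d]A)=(V[d]F)V,
\]
and $VF=I$. By the principle of linearized instability, $x^*$ is unstable. A globally attractive periodic solution would have to equal $x^*$, so entrainment fails.

By instability, there are $r_0>0$, solutions $x_l$ with $x_l(0)\to x^*(0)$, and integers $n_l\to\infty$ such that $\|x_l(n_lT)-x^*(0)\|_\infty\ge r_0$. The shifted solutions $x_l(\cdot+n_lT)$ are uniformly bounded for $t\ge-n_lT$. A subsequence converges on compact time sets to a bounded solution on the whole axis, and this solution differs from $x^*$. Thus the echo state property fails. By Step 1, so does uniform forgetting.
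\end{proof}

\subsection{Complexity of the optimal rate}
Let $\lambda^\star(A)$ be the infimum over all norms of $\max_d\mu([d]A)$, where $d$ ranges over $[\dl,1]^n$. Then $c^\star(A)=1-\lambda^\star(A)$ for~\eqref{eq:FR}, and by duality $c^\star(A)=1-\lambda^\star(A^\top)$ for~\eqref{eq:H}. To compute with finite precision we need a nearly optimal norm that is not too eccentric.

\begin{lemma}[Well-conditioned norms]\label{lem:cond}
Let $\dl$ and $\epsilon\in(0,1]$ be rational, and let $A\ne0$ be rational and irreducible with $\|A\|_\infty\le1$. One can compute in polynomial time an integer $B$ such that some norm satisfies $\|x\|_\infty\le\|x\|'\le B\|x\|_\infty$ for all $x$ and $\mu'([d]A)\le\lambda^\star(A)+\epsilon$ for all $d\in[\dl,1]^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pspace}]
Regarding~\ref{it:upper}, permute $A$ to block triangular form with irreducible diagonal blocks. Then $\lambda^\star(A)$ is the largest value of $\lambda^\star$ on these blocks. Indeed, restricted and quotient norms give one inequality, and rescaling the blocks gives the other. A zero block has value $0$. By homogeneity we may thus assume the hypotheses of Lemma~\ref{lem:cond}, so that $|\lambda^\star|\le1$. We may also assume that $1/\epsilon\ge4$ is an integer.

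Put $h=\epsilon/(36B)$ and $\beta=h\epsilon/4$. For $a\in\epsilon\mathbb Z\cap[-2,2]$ and $d\in\{\dl,1\}^n$, let $J_d=[d]A-aI$. A \emph{move} sends $x$ to $(I+hJ_d)x$ and rounds each entry toward zero to a multiple of $\beta$. Say that $a$ \emph{passes} if no sequence of moves leads from $\{-1,1\}^n$ out of $[-B,B]^n$. This is a reachability question on points with polynomially many bits, so it can be decided in polynomial space by Savitch's theorem~\cite{Savitch}.

Suppose $a\ge\lambda^\star+2\epsilon$. Then $\mu'(J_d)\le-\epsilon$ and $\|e^{hJ_d}-I-hJ_d\|_\infty\le9h^2$. A move sends a point with $\|x\|'\le B$ to a point of norm at most
\[
(1-h\epsilon/2)B+B(9h^2B+\beta)=B .
\]
Hence $a$ passes. Conversely, suppose $a$ passes. The convex hull of the reachable points is bounded and symmetric and contains $[-1,1]^n$. In the norm with this unit ball, $\|I+hJ_d\|\le1+\beta$ for every vertex $d$. By convexity of $\mu$, we get $\lambda^\star\le a+\beta/h\le a+\epsilon$. The least passing $a$ is therefore within $3\epsilon$ of $\lambda^\star$, and it can be found by trying all values in turn. This proves~\ref{it:upper}, and also membership in PSPACE for~\ref{it:complete}.

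For hardness, take $N$ deterministic automata as in Lemma~\ref{lem:known}\ref{it:dfa}, with $m/2$ states in total. Form their disjoint union, let $\pi$ be uniform on the initial states, take the threshold $\theta=1-1/(2N)$, and balance the result. A word accepted by all $N$ automata has value $1/(2N)\ge1/m$, and every other word has negative value. The product automaton has at most $2^{m/2}$ states. So if a common word exists, there is one with $\ell+1\le2^{m/2}$. With $\gamma=2^{-m/2-2}$, this word has $\nu\ge1/(2m)$ and
\[
\lambda_w\ge\lambda_0:=\Big(\frac{\sigma}{40mp\,2^{m/2}}\Big)^2 .
\]
All these numbers have $O(m)$ bits.

Choose $\tau=1/(4q)$ and $c=(1-\dl)\tau^2\lambda_0/2$ in~\eqref{eq:A}. By Proposition~\ref{prop:embed}, $c^\star(A)\ge c$ if there is no common word, and $c^\star(A)\le-c$ otherwise. Since PSPACE is closed under complement, this proves~\ref{it:complete}. If $\dl=0$, the matrix $(2/\lambda_0)HE$ has optimal rate $1$ in the first case and at most $-1$ in the second. This proves~\ref{it:gap}.
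\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Positive automata can be enumerated by searching for a word. If a certificate system missed only finitely many networks, our reductions would let us enumerate the nonpositive balanced automata with $92$ states as well. Positivity would then be decidable. For the second claim, short certificates would place the complement of the problem in Lemma~\ref{lem:known}\ref{it:dfa} in NP.
\end{proof}

\section{Discussion}
For an affine activation, contraction is a question about the spectrum and Jordan structure of one matrix. For every other normalized Lipschitz activation, contraction at a given rational rate $0\le c<1$ is undecidable. The conservatism of the tests in~\cite{DPB,GPKB} can therefore be reduced by better families of norms, but no algorithm can remove it. For $\tanh$ networks, the same is true of tests aimed directly at echo states or entrainment.

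Three questions remain. The first is whether $c^\star(A)>0$ is decidable; by Theorem~\ref{thm:pspace}\ref{it:upper}, for rational $\dl$ it can be confirmed in finite time whenever it holds. The second is whether the echo state property remains undecidable when the network has a single scalar input. The third is which structural restrictions on the weights, such as Dale's law or Lyapunov diagonal stability, allow an exact test.

\appendices
\section{}

\subsection{Proof of Lemma~\ref{lem:cyclic}}
\begin{proof}
Suppose $\mu(VS)\le\lambda$ for all $S\in\mathcal S$ in a norm $\|\cdot\|$. Choose $\kappa>0$ with $\kappa\|S\xi\|_\infty\le\lambda\|\xi\|$ for all $S$ and $\xi$, and define
\[
\|x\|'=\max\{\|Vx\|,\kappa\|x\|_\infty\}.
\]
For $h>0$,
\begin{align*}
\|V(I+hSV)x\|&\le\|I+hVS\|\,\|x\|',\\
\kappa\|(I+hSV)x\|_\infty&\le(1+h\lambda)\|x\|'.
\end{align*}
Hence $\mu'(SV)\le\lambda$. For the converse, pass to the dual norm, apply the first part to the matrices $V^\top S^\top$, and pass to the dual norm again.
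\end{proof}

\subsection{Proof of Theorem~\ref{thm:machine}\ref{it:bounded}}
Every rule writes a value $\sum_l\alpha_lv_l$ with $\alpha_l\ge\omega$ and $\sum_l\alpha_l\le1+\sigma$. Its \emph{signed inputs} $v_l$ are
\begin{itemize}
\item all $-z_i$, for~\eqref{eq:Y};
\item all $\pm y_i$ and all $\mp z_i$, for~\eqref{eq:G};
\item all $y_i$ and both $(s_a)_kg_k$, for~\eqref{eq:Z}.
\end{itemize}

\begin{lemma}[Large outputs need large inputs]\label{lem:large}
Let a rule act on a state with $\|\xi\|_\infty\le1+\sigma$.
\begin{enumerate}
\item If it writes a value at least $1-\sigma$, every signed input is at least $1-\omega/8$.
\item If it writes a value at least $1-\omega/8$, every signed input is at least $1/2$.
\end{enumerate}
The same statements hold with the value and the inputs negated.
\end{lemma}

\begin{proof}
For each $l$, the value written is at most
\[
(1+\sigma)^2-\omega(1+\sigma-v_l)\le1+3\sigma-\omega(1-v_l).
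\]
If it is at least $1-\eta$ with $\eta\ge\sigma$, then $1-v_l\le4\eta/\omega$. Take $\eta=\sigma$ and $\eta=\omega/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:machine}\ref{it:bounded}]
Call $v\in\real^m$ \emph{safe} if $v\le\ones+\theta M_wb$ for some word $w$ over $\{1,2\}$ and some $\theta\in[0,\sigma]$. Every $v\le\ones$ is safe. A safe vector $v$ has three properties.

(a) We have $v\le(1+\sigma)\ones$, $\bar v\le1$ and $\pi^\top v\le1$. The last two bounds hold because the automaton is balanced and not positive.

(b) The vectors $(1-\gamma)v+\gamma\ones$ and $(1-\gamma)M_av+\gamma\ones$, for $a\in\{0,1,2\}$, are safe. Indeed, $M_av\le\ones+\theta M_{aw}b$ for $a\in\{1,2\}$, and $M_0v\le\ones+\sigma b$ by~(a).

(c) If $v'_i\le v_i$ at every index where $v'_i>1-\sigma$, then $v'$ is safe. This holds because $\ones+\theta M_wb\ge(1-\sigma)\ones$.

We prove by induction on the number of steps that, in every run,
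\begin{equation}\label{eq:inv}
y,\,-y,\,z,\,-z\text{ are safe and }\|g\|_\infty\le1 .
\end{equation}
This holds initially. Assume it holds at all times before the current step. By~(a), Lemma~\ref{lem:large} then applies to every rule performed so far, including the current one. If the current step writes a flag, then $\|g\|_\infty\le1$ persists, since $|\bar y|,|\bar z|\le1$. The negative of a run is a run, so it remains to show that $z$ and $y$ are safe after the current step.

\emph{The bank $z$.}
Let $I=\{i: z_i>1-\sigma\}$, which we may assume is nonempty. Each $z_i$ with $i\in I$ received its present value from a rule~\eqref{eq:Z}, at some step $t_i$. Let $t'$ and $t''$ be the earliest and the latest of these steps. From $t'$ on, one entry of $z$ is positive. At step $t''$, Lemma~\ref{lem:large}(i) gives
\begin{equation}\label{eq:read}
y_l\ge1-\omega/8,\quad |g_k|\ge1-\omega/8\quad\text{for all }l,k .
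\end{equation}

Suppose some $y_l$ is written strictly between $t'$ and $t''$, and consider the last such write to $y_l$. Its value is the one in~\eqref{eq:read}, so it is not a small write. By Lemma~\ref{lem:large}(ii), all entries of $z$ are negative at that moment, which is a contradiction. Thus $y$ is constant and positive from $t'$ to $t''$.

Suppose some $g_k$ is written strictly between $t'$ and $t''$, and again consider the last such write. By~\eqref{eq:read} and Lemma~\ref{lem:large}(ii), every entry of $z$ then has the sign opposite to that of $y$. This is again a contradiction, so $g$ is also constant from $t'$ to $t''$.

All steps $t_i$ with $i\in I$ therefore read the same pair $(y^\circ,g^\circ)$. They also use the same letter $a$, because Lemma~\ref{lem:large}(i) forces $s_a$ to be the sign vector of $g^\circ$. The pair $(y^\circ,g^\circ)$ satisfies~\eqref{eq:inv}, so
\[
z_i\le(1-\gamma)(M_ay^\circ)_i+\gamma\qquad\text{for all }i\in I .
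\]
By~(b) and~(c), $z$ is safe.

\emph{The bank $y$.}
Let $I=\{i:y_i>1-\sigma\}$, again nonempty without loss of generality, and define $t'$ and $t''$ in the same way. From $t'$ on, one entry of $y$ is positive. At step $t''$, all entries of $z$ are at most $-1+\omega/8$. If some $z_l$ were written strictly between $t'$ and $t''$, the last such write would be a rule~\eqref{eq:Z} with a value at most $-1+\omega/8$. By Lemma~\ref{lem:large}(ii), all entries of $y$ would then be negative, which is impossible. Hence all entries in $I$ were computed from one vector $z^\circ$, and $-z^\circ$ is safe. They satisfy $y_i\le(1-\gamma)(-z^\circ_i)+\gamma$, so $y$ is safe by~(b) and~(c).

This proves~\eqref{eq:inv}, and~(a) gives $\|\xi\|_\infty\le1+\sigma$. The set of states of runs is symmetric and contains $[-1/2,1/2]^p$. It is preserved by each rule and by each small write with a fixed value. These maps are affine, so they also preserve its closed convex hull.
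\end{proof}

\subsection{Proof of Theorem~\ref{thm:machine}\ref{it:growth}}
\begin{proof}
A \emph{round} with letter $a$ applies the $m$ rules~\eqref{eq:Y}, then the two rules~\eqref{eq:G} with the signs in $s_a$, and then the $m$ rules~\eqref{eq:Z} with letter $a$. It consists of $p$ rules, and its outcome depends only on the initial value of $z$.

Suppose $z=\alpha\ones+v$ with $\bar v=0$. The round produces $y=-\alpha\ones-(1-\gamma)v$ and $g=-\alpha s_a$. The new value of $-z$ is
\[
\alpha\ones+(1-\gamma)^2M_av
\]
if $a\in\{1,2\}$, and
\[
\big(\alpha+(1-\gamma)^2\pi^\top v\big)\ones
+\sigma\big((1-\gamma)\alpha+(1-\gamma)^2\pi^\top v\big)b
\]
if $a=0$. Let $\Pi$ perform the rounds with letters $w_\ell,\dots,w_1,0$, in this order. Start from $z=\alpha\ones+\beta b$. Since the automaton is balanced, the formulas apply in every round. Up to the sign $(-1)^{\ell+1}$, the coefficients $(\alpha,\beta)$ are multiplied by
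\[
\begin{bmatrix}1&\nu\\(1-\gamma)\sigma&\sigma\nu\end{bmatrix}.
\]
This nonnegative matrix maps the positive vector $(1,(1-\gamma)\sigma)$ to at least $1+\sigma\nu/2$ times itself. As $\alpha=\bar z$, it follows that $\rho(\Pi)\ge1+\sigma\nu/2$.

Now let $s=\sqrt{\lambda_w}\le1/2$, and suppose some norm has $\mu(Q_j)\le s^2$ for all $j$. Since $P_j^2=P_j$,
\[
(I-Q_j/s)^{-1}=(sI+P_j)/(1+s).
\]
By~\eqref{eq:resolvent}, $\|P_j\|\le s+(1+s)/(1-s)\le1+5s$. Therefore
\[
\rho(\Pi)\le e^{5sp(\ell+1)}=e^{\sigma\nu/4}<1+\sigma\nu/2,
\]
a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}
\begin{proof}
If the network is contracting with rate $c$, the estimate follows from~\eqref{eq:secant} and the equivalence of norms.

Conversely, assume the estimate. Fix vertices $d^1,\dots,d^N\in\{\dl,1\}^n$ and durations $t_k>0$ with sum $T$, and let
\[
\Psi=e^{t_NJ(d^N)}\cdots e^{t_1J(d^1)}.
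\]
Let $\eta>0$. The essential infimum and supremum of $\phi'$ are $\dl$ and $1$, so there are two points at which $\phi'$ exists and is within $\eta$ of these values. Choose a smooth bounded $v$, with bounded derivative, as follows. On the $k$th time interval, outside a set of total length $\eta$, the entry $v_i$ equals the point that corresponds to $d_i^k$. For~\eqref{eq:H}, take $x^*=v$ and $u=\dot v+v-A\Phi(v)$. For~\eqref{eq:FR}, take a solution $x^*$ of $\dot x=-x+\Phi(v)$ and $u=v-Ax^*$.

For a second solution that starts sufficiently close to $x^*(0)$, the slopes in~\eqref{eq:secant} can be taken within $2\eta$ of $d^k$ outside the exceptional set. Gr\"onwall's inequality gives
\[
\|\delta(T)-\Psi\delta(0)\|_\infty\le C\eta\|\delta(0)\|_\infty,
\]
where $C$ depends only on $A$ and $T$. Letting $\eta\to0$ yields $\|\Psi\|_\infty\le Ke^{-cT}$.

Define $\|x\|=\sup e^{cT}\|\Psi x\|_\infty$, where the supremum is over all such products, including the empty one. This is a norm, and $\|e^{tJ(d)}\|\le e^{-ct}$ for every vertex $d$. Hence $\mu(J(d))\le-c$ at the vertices, and by convexity on all of $[\dl,1]^n$.
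\end{proof}

\subsection{Proof of Lemma~\ref{lem:cond}}
\begin{proof}
Take a norm with $\mu([d]A)\le\lambda^\star+\epsilon\le2$ for all $d$, scaled so that $\max_i\|e_i\|=1$. By~\eqref{eq:resolvent}, the matrix $S=(3I-[d]A)^{-1}$ has norm at most $1$. The absolute values of the coefficients of its characteristic polynomial thus sum to at most $2^n$. Also $|\det S|\ge4^{-n}$, because $\|[d]A\|_\infty\le1$. The Cayley--Hamilton theorem gives $\|3I-[d]A\|\le8^n$.

Subtracting two such matrices whose slopes differ only in entry $i$, we get
\[
\|e_i\|\,|(Ax)_i|\le K_0\|x\|,\qquad K_0=\frac{2\cdot8^n}{1-\dl}.
\]
Let $a_0\le1$ be the least absolute value of a nonzero entry of $A$. Taking $x=e_j$ shows that $\|e_i\|\le(K_0/a_0)\|e_j\|$ whenever $A_{ij}\ne0$. By irreducibility, $\|e_j\|\ge(a_0/K_0)^{n-1}$ for all $j$. With $K=(K_0/a_0)^n$, we conclude that
\[
\|Ax\|_\infty\le K\|x\|\le nK\|x\|_\infty .
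\]

If $A$ is invertible, take $\|x\|'=K\|A^{-1}\|_\infty\|x\|$ and $B=\lceil nK\|A^{-1}\|_\infty\rceil$. If $A$ is singular, then $\lambda^\star\ge0$. In this case take
\[
\|x\|'=\max\{\|x\|_\infty,(K/\epsilon)\|x\|\},\qquad B=\lceil nK/\epsilon\rceil .
\]
Then $\|(I+h[d]A)x\|_\infty\le(1+h\epsilon)\|x\|'$, and so $\mu'([d]A)\le\max\{\epsilon,\lambda^\star+\epsilon\}=\lambda^\star+\epsilon$.
\end{proof}

\end{document}
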